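# Multivariate extremes under informative censoring: an information bound shared across coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a random vector that is right censored, coordinate by coordinate, by a vector which may depend on it. The coordinates are split into $m$ blocks, and the targets are the joint exceedance probabilities of the blocks. We condition on an event of probability $\pi$ that contains all exceedances. Given this event, the model is assumed to lie within Kullback–Leibler divergence $J$ of an unknown independent-censoring model in which each block stays uncensored with conditional probability at least $c$. No copula, covariate or latent structure is specified.

We show that the $m$ blocks share this one budget. If event and censoring times do not tie, the squared Hellinger identification errors sum to at most $12\pi(1+J)/c$, whatever the value of $m$. For $J\ge1$ this order is sharp. For fixed $c\le1/2$, $J\ge1$, $n\pi\ge3$ and censoring on a fixed finite grid, the minimax risk per block from $n$ observations has exact order $\pi\min\{1,J/m+J/\log(n\pi)\}$. Under a bound on near ties, the same holds for continuous censoring up to a logarithmic factor. The estimator is a stratified directional Kaplan–Meier estimator, and its weights also recover the law of the fraction of exceeding blocks.

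## 1. Introduction

The mechanism that hides an extreme observation is often related to its size. Valuable properties suffer larger losses and carry higher policy limits. A storm that raises many rivers also disables their gauges. A frail patient is at risk on many endpoints and is also likely to stop attending visits. In each example, a few unrecorded quantities act on many event times and many censoring times together.

Let $X$ and $C$ be positive random vectors in $\mathbb R^d$, of which only the coordinatewise minima and the censoring indicators are seen. Bladt (2026) showed that a joint exceedance probability of $X$ reduces exactly to a univariate censored problem, and developed the resulting directional Kaplan–Meier estimator. That theory requires $X$ and $C$ to be independent, as do its recent extensions (arXiv:2612.32991, arXiv:2612.34387). Bladt singles out independence as the essential hypothesis, and as one that the data cannot confirm. The obstruction is the theorem of Tsiatis (1975): every univariate observed law has an explanation by independent censoring. Peterson (1976) gave the resulting bounds, and Stupfler (2019) described the damage to tail estimation.

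Identification has been restored by adding structure. Examples are a known copula (Zheng and Klein, 1995), parametric models (Czado and Van Keilegom, 2023), frailty models for clusters (Huang and Wolfe, 2002), covariates (Heckman and Honoré, 1989; Tedesco, 2026), and proxies satisfying completeness conditions (Ying, 2024).

We restrict the *amount* of dependence and leave its form free. For one block this gives only a sensitivity bound. One might expect to incur that bound again in every block, and the directional estimator does: a single hidden bit can bias all its values by a fixed amount. Our main finding is that, under an overlap condition, the bound need be incurred only once.

The reason is geometric. Each outcome of the directional reduction confines the event time and the censoring time to a rectangle. The observed likelihood therefore factorizes, even under dependence, and its censoring factor predicts censoring at least as well as any independent-censoring model. The chain rule then distributes a single divergence over all blocks.

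There are three contributions.

1. We determine the order of the identification error. In particular, under overlap, a stationary sequence with continuous margins is identified whenever its mutual information rate with the censoring sequence is zero.
2. We determine the minimax risk, exactly in order for censoring on a grid and up to a logarithm under a near-tie bound. In both cases, for $J\ge1$, consistency on the scale $\pi$ is possible if and only if $J=o(m)$ and $J=o(\log(n\pi))$.
3. For censoring on a grid, we show that the logarithmic term disappears when the reference censoring law belongs to a small known family.

The guarantees for block probabilities are averages over blocks. They do not cover one prescribed block without a symmetry such as stationarity.

Several ingredients have a history. Adjusting product limits for recorded history is due to Robins and Rotnitzky (1992) and Murray and Tsiatis (1996), who assume that the adjustment suffices. Our factorization is related to directed information (Massey, 1990) and to the fact that interactive communication cannot increase conditional mutual information (Ahlswede and Csiszár, 1993). Removing dependence by revealing coordinates underlies the pinning lemma (Montanari, 2008). Russo and Zou (2016) bound selection bias by information, and Jiang, Wei and Kocaoglu (2023) bound causal effects through the entropy of a confounder. Wang and Blei (2019) proposed that many measurements can reveal a confounder; see D'Amour (2019) for the obstacles.

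Section 2 gives the estimator and the conditions, Section 3 the results, and Section 4 a discussion. The Supplementary Material contains concrete models and all proofs.

## 2. Setup, estimator, and conditions

We observe $n$ independent copies of
$$Z_l=X_l\wedge C_l,\qquad \delta_l=1\{X_l\le C_l\},\qquad l=1,\dots,d.$$
Fix a partition $B_1,\dots,B_m$ of the coordinates and thresholds $u_l>0$. Put
$$T_j=\min_{l\in B_j}\frac{X_l}{u_l},\qquad D_j=1\wedge\min_{l\in B_j}\frac{C_l}{u_l},\qquad \xi_j=1\{T_j>1\}.$$
The targets are
$$p_j=\mathbb P(T_j>1)=\mathbb P(X_l>u_l\text{ for all }l\in B_j).$$
All bounds are nonasymptotic, so the blocks and thresholds may vary with $n$.

### 2.1 Construction of the estimator

The variables $W_j=T_j\wedge D_j$ and $\Delta_j=1\{T_j\le D_j\}$ are observable. Indeed, $W_j=1\wedge\min_{l\in B_j}Z_l/u_l$, and $\Delta_j=1$ exactly when $Z_l/u_l=W_j$ for some uncensored $l\in B_j$. This is Bladt's identity, truncated at one. It does not use independence.

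Fix an integer $N\ge1$ and record
$$Y_j=\begin{cases}(\ell,0)&\text{if }\Delta_j=0\text{ and }\ell-1\le NW_j<\ell,\\ (\ell,1)&\text{if }\Delta_j=1\text{ and }\ell-1<NW_j\le\ell,\\ *&\text{if }\Delta_j=0\text{ and }W_j=1,\end{cases}\qquad \ell=1,\dots,N.$$
Thus $*$ denotes an observed exceedance. Order the $2N+1$ symbols as
$$(1,0)\prec(1,1)\prec\dots\prec(N,0)\prec(N,1)\prec *.$$

A *history* $a$ is a possible value of $Y_{<j}=(Y_1,\dots,Y_{j-1})$. With $0/0=0$, define
$$\lambda_j(y\mid a)=\mathbb P(Y_j=y\mid Y_{<j}=a,\ Y_j\succeq y),\qquad g_j(a)=\prod_{\ell=1}^N\{1-\lambda_j((\ell,0)\mid a)\}.\tag{1}$$
So $g_j(a)$ is the product limit for censoring within the stratum $a$. Writing $H_j(a)=\mathbb P(Y_{<j}=a,\ Y_j=*)$, set
$$p_j^*=\sum_a\frac{H_j(a)}{g_j(a)\vee c},\tag{2}$$
where $c$ is the constant in Assumption 1 below. Apart from the truncation at $c$, this is a directional product limit averaged over the strata formed by earlier blocks. It depends only on the observed law.

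The estimator $\widehat p_j$ is (2) evaluated at the empirical law, and $\widehat g_j,\widehat H_j$ are defined likewise.

### 2.2 Regularity conditions

For $0<c\le1$, let $\mathcal Q_c$ be the set of laws $Q$ on $(0,1]^m$ with
$$Q(D_j=1\mid D_1,\dots,D_{j-1})\ge c\quad\text{almost surely, for every }j.$$
We call this property *overlap*. It is preserved under mixtures and under deletion of blocks.

**Assumption 1 (Information budget).** There are an event $E\supset\{\max_jT_j>1\}$ of probability $\pi>0$ and a law $Q\in\mathcal Q_c$ such that, with $\mathbb P_E=\mathbb P(\cdot\mid E)$,
$$\mathrm{KL}\big(\mathbb P_E^{T,D}\,\big\|\,\mathbb P_E^{T}\otimes Q\big)\le J.$$

**Remark 1.** Neither $E$ nor $Q$ need be known. The law of $X$ is unrestricted, and so is the censoring outside $E$. If the law of $D$ given $E$ has overlap, one may take $J$ to be the mutual information of $T$ and $D$ under $\mathbb P_E$. Under the conditions of Section S1, a confounder with $L$ values gives $J\le\log L$, and a common Pareto scale gives $J\le\frac12\log m+O(1)$ at every threshold.

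Some overlap is necessary. If all pairs $(T_j,D_j)$ are copies of one pair, the mutual information does not grow with $m$, yet the problem remains that of Tsiatis.

To account for discretization, let $\tau_j$ be the indicator that $\ell-1<NT_j\le ND_j<\ell$ for some $\ell\le N$. Put
$$\eta=\frac1m\sum_j\mathbb P_E(\tau_j=1),\qquad J'=J+m\,h(\eta),$$
where $h(x)=-x\log x-(1-x)\log(1-x)$.

**Assumption 2 (Near ties).** One of the following holds.

**2.1** For a fixed $N\ge2$, every $D_j$ takes values in $\{1/N,2/N,\dots,1\}$.

**2.2** For a fixed $\Lambda$, all $j$ and all $x>0$,
$$\mathbb P_E\{T_j\le D_j<(T_j+x)\wedge1\}\le\Lambda x.$$

Under 2.1, $\eta=0$. Under 2.2, $\eta\le\Lambda/N$ for every $N$. Condition 2.2 holds if the conditional density of $D_j$ on $(0,1)$, given $T_j$ and $E$, is at most $\Lambda$.

## 3. Main results

For nonnegative vectors, write
$$\mathcal H^2(p,p')=\sum_{j=1}^m\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2.$$
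This loss controls relative error. If $p_j\ge\pi/\theta$ for every $j$, then
$$\frac1m\sum_j\Big(\sqrt{p_j'/p_j}-1\Big)^2\le\theta\,\frac{\mathcal H^2(p,p')}{m\pi}.$$
For the smallest $E$ and equal $p_j$, the best $\theta$ is the extremal coefficient of the blocks at the chosen level. Tail dependence therefore improves the relative bounds.

### 3.1 Identification

**Theorem 1.** *Under Assumption 1, for every $N$,*
$$\mathcal H^2(p^*,p)\le\frac{3\pi(1+J')}{c}.$$
*If $\pi=1$, the right-hand side may be replaced by $2J'/c$.*

**Theorem 2.**

*(i) Suppose that two laws of $(X,C)$ give the same observed law. Suppose that both satisfy Assumption 1 with parameters $(\pi,J,c)$, and that $\mathbb P(T_j=D_j<1)=0$ for all $j$ under both. Then their target vectors satisfy*
$$\mathcal H^2(p,\widetilde p)\le\frac{12\pi(1+J)}c .$$
*If $\pi=1$, the bound is $8J/c$.*

*(ii) Let $m\ge1$, $J>0$, $0<\pi\le1$, $c\le1/2$ and $0<p_0\le\pi/4$. There are two laws as in (i), with $p_j=p_0$ for every $j$, such that*
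$$\mathcal H^2(p,\widetilde p)\ge\frac1{50}\min\Big\{mp_0,\ \frac{\pi J}{c}\Big\}.$$
*They can be chosen to satisfy either part of Assumption 2.*

**Remark 2.** The unstratified directional estimator has no such guarantee. Toss a fair coin. On heads let all $T_j=2$, and on tails let all $T_j=1$. Given the coin, let the $D_j\in\{1/2,1\}$ be independent, equal to one with probability $1/4$ on heads and $3/4$ on tails. Then Assumption 1 holds with $\pi=1$, $c=1/4$ and $J=\log2$. Every $p_j$ equals $1/2$, while every directional Kaplan–Meier estimator converges to $1/4$.

**Corollary 1.** *Consider pairs of positive sequences $(X_t,C_t)_{t\ge1}$ such that:*

- *$X$ is stationary with a continuous marginal distribution;*
- *for each $x$ there is $c(x)>0$ with $\mathbb P(C_t\ge x\mid C_1,\dots,C_{t-1})\ge c(x)$ for all $t$;*
- *the mutual information satisfies $I(X_1,\dots,X_d;C_1,\dots,C_d)=o(d)$.*

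*Within this class, the law of the censored sequence determines the law of the entire sequence $X$. The conclusion fails if $o(d)$ is replaced by a bound $\epsilon d$, for any $\epsilon>0$.*

In particular, the tail index, tail copulas and extremal index of $X$ are identified in this class whenever they exist.

### 3.2 Estimation

**Proposition 1.** *Under Assumption 1,*
$$\mathbb E\,\mathcal H^2(\widehat p,p)\le\frac{6\pi(1+J')}{c}+\frac{3(2N+1)^{m+1}}{c^2n}.$$

When $m$ is large, we divide the blocks into consecutive groups of at most $k$ and apply the estimator within each group. A suitable $k$ gives the upper bounds in the next theorem. Define
$$\mathcal R=\inf_{\widetilde p}\ \sup\ \frac{\mathbb E\,\mathcal H^2(\widetilde p,p)}{m\pi},\qquad \varepsilon=\min\Big\{1,\ \frac{J}{\min\{m,\log(n\pi)\}}\Big\}.$$
The infimum is over all estimators based on the full censored sample. The supremum is over laws satisfying Assumption 1 and the indicated part of Assumption 2.

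**Theorem 3.** *Let $c\le1/2$, $J\ge1$ and $n\pi\ge3$. There is an absolute constant $c_0>0$ such that*
$$c_0\,\varepsilon\le\mathcal R\le K(c,N)\,\varepsilon\qquad\text{under Assumption 2.1},$$
$$c_0\,\varepsilon\le\mathcal R\le K(c,\Lambda)\,\varepsilon\log(e/\varepsilon)\qquad\text{under Assumption 2.2}.$$
*In either case, with $c$ and $N$ or $\Lambda$ fixed, $\mathcal R\to0$ if and only if $J=o(m)$ and $J=o(\log(n\pi))$.*

When $c$ is fixed and $p_j\asymp\pi$, the quantity $n\pi$ plays the role of Bladt's effective sample size $r_n^2$. The number of blocks must then be large compared with $J$, and the effective sample size must be exponential in $J$.

The same weights estimate a tail functional of the whole vector. Let $S=m^{-1}\sum_j\xi_j$ be the fraction of exceeding blocks.

**Theorem 4.** *Under the conditions of Theorem 3, there is an estimator $\widehat G$ such that*
$$\frac1\pi\,\mathbb E\int_0^1\big|\widehat G(x)-\mathbb P(S>x)\big|\,dx\le K\sqrt{\varepsilon_*}.$$
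*Here $\varepsilon_*=\varepsilon$ under Assumption 2.1 and $\varepsilon_*=\varepsilon\log(e/\varepsilon)$ under Assumption 2.2. The constant $K$ depends only on $c$ and on $N$ or $\Lambda$.*

### 3.3 Faster rates for structured censoring

The logarithmic rate is caused by the freedom in $Q$. Restricting $Q$ removes it, with no restriction on $X$.

**Theorem 5.** *Suppose that Assumption 2.1 holds, and that Assumption 1 holds with some $Q$ in a known finite family $\mathcal F\subset\mathcal Q_c$. There is an estimator $\check p$, not depending on $\pi$ or $J$, with*
$$\frac{\mathbb E\,\mathcal H^2(\check p,p)}{m\pi}\le K(c)\Big\{\frac{1+J}m+\frac{1+m^{-1}\log|\mathcal F|}{n\pi}\Big\}.$$

**Corollary 2.** *Suppose that Assumption 2.1 holds. Let $E\supset\{\max_jT_j>1\}$ have probability $\pi>0$, and let $U$ be an unobserved variable with at most $L$ values. Under $\mathbb P_E$ and given $U$, suppose that the $D_j$ are independent of each other and of $T$, with $\mathbb P_E(D_j=1\mid U)\ge c$. Then an estimator depending only on $c,N,L$ satisfies*
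$$\frac{\mathbb E\,\mathcal H^2(\check p,p)}{m\pi}\le K(c,N)\Big\{\frac{1+\log L}{m}+\frac{L\log(2m)}{n\pi}\Big\}.$$

## 4. Discussion and outlook

Under overlap, independence can be replaced by a bound on information that is allowed to grow with the dimension. That bound remains an assumption and cannot be confirmed from the data. It can, however, be argued from the sources of dependence, and Theorem 2 says what each further unit costs.

The results have two limits. The whole budget may be spent on one block, which is why the loss is averaged. Also, Theorem 4 is an integrated statement and does not give the probability that *all* $m$ blocks exceed.

Three questions remain.

*Continuous censoring.* We do not know whether the factor $\log(e/\varepsilon)$ under Assumption 2.2 is necessary.

*Vanishing overlap.* Theorem 2 has the correct dependence on $c$. The minimax estimation risk as $c\to0$ is not determined here.

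*Adaptation.* The group size in Theorem 3 depends on $n\pi$, and the truncation level depends on $c$. Data-driven choices would be useful.

---

# Supplementary material

## S1. Concrete censoring mechanisms

**Lemma S1.** *Let $E\supset\{\max_jT_j>1\}$, and suppose that $T$ and $D$ are independent given $U$ under $\mathbb P_E$. Let $U'$ be a discrete function of $U$. For each of its values $v$, choose $Q_v\in\mathcal Q_c$ and a weight $w_v>0$, with $\sum_vw_v=1$. Then Assumption 1 holds with $Q=\sum_vw_vQ_v$ and*
$$J=\mathbb E_E\big\{\log(1/w_{U'})+\mathrm{KL}(\mathbb P_E^{D\mid U}\,\|\,Q_{U'})\big\}.$$

*Proof.* By convexity, the divergence in Assumption 1 is at most $\mathbb E_E\,\mathrm{KL}(\mathbb P_E^{D\mid U}\|Q)$. Now use $Q\ge w_{U'}Q_{U'}$. ∎

*A discrete confounder.* If each conditional law of $D$ has overlap, one may take $J$ to be the entropy of $U$ under $\mathbb P_E$. This is at most $\log L$ when $U$ has $L$ values.

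*A common scale.* Let $X=VX'$ and $C=VC'$, where $V,X',C'$ are independent, $\mathbb P(V>v)=v^{-\alpha}$ for $v\ge1$, and $X'\in(0,1]^d$ is arbitrary. Let all thresholds equal $u\ge1$ and take $E=\{V>u\}$. Then
$$\pi=u^{-\alpha},\qquad p_j=\pi\,\mathbb E\min_{l\in B_j}(X_l')^\alpha .$$
Put $D_j'=\min_{l\in B_j}C_l'$. Assume that $\mathbb P(D_j'\ge1\mid D_{<j}')\ge c$ and that
$$\mathrm{KL}\{\mathcal L(e^sD')\,\|\,\mathcal L(D')\}\le K_0ms^2,\qquad 0\le s\le1.$$
Both conditions hold for independent, identically distributed lognormal $D'_j$.

Under $\mathbb P_E$, the variable $\log(V/u)$ is exponential. Round it down to a multiple $U'$ of $m^{-1/2}$, and take $Q_v=\mathcal L(1\wedge e^vD')$. Lemma S1 gives $J\le\frac12\log m+K(\alpha,K_0)$, uniformly in $u$.

## S2. Proofs of the main results

We use the chain rule and data-processing inequality for KL, and the bound $\mathrm{KL}(P\|Q)\ge\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. For nonnegative $f,f'$ and any measure $\mu$, the triangle inequality in $L^2(\mu)$ gives
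$$\Big\{\Big(\int f\,d\mu\Big)^{1/2}-\Big(\int f'\,d\mu\Big)^{1/2}\Big\}^2\le\int\big(\sqrt f-\sqrt{f'}\big)^2d\mu.\tag{S1}$$
If $\widehat r$ is a binomial proportion from $M\ge1$ trials with mean $r$, then
$$\mathbb E\big(\sqrt{\widehat r}-\sqrt r\big)^2\le1/M.\tag{S2}$$
For $r>0$, this follows by bounding the left side by $\operatorname{Var}(\widehat r)/r$.

### S2.1 Proof of Theorem 1

*Plan.* Step 1 passes to a finite model. Step 2 compares the observed censoring hazards with the reference law. Step 3 turns this comparison into an error bound. These steps take place under $\mathbb P_E$, and Step 4 removes the conditioning.

*Step 1: a finite model.* Let $\mathbb I=\{1,\dots,N,\infty\}$. Define
$$\bar T_j=\begin{cases}\lceil NT_j\rceil,&T_j\le1,\\ \infty,&\text{otherwise},\end{cases}\qquad \bar D_j=\begin{cases}\lfloor ND_j\rfloor+1,&D_j<1\text{ and }\tau_j=0,\\ \infty,&\text{otherwise}.\end{cases}$$
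Then $Y_j=y$ if and only if $(\bar T_j,\bar D_j)\in\mathcal T_y\times\mathcal C_y$, where the following rectangles partition $\mathbb I^2$.

| $y$ | $\mathcal T_y$ | $\mathcal C_y$ |
|---|---|---|
| $(\ell,0)$ | $\{t\ge\ell\}$ | $\{\ell\}$ |
| $(\ell,1)$ | $\{\ell\}$ | $\{s>\ell\}$ |
| $*$ | $\{\infty\}$ | $\{\infty\}$ |

The vector $\tau$ is a function of $(T,D)$. By the chain rule,
$$\mathrm{KL}\big(\mathbb P_E^{T,D,\tau}\,\big\|\,\mathbb P_E^T\otimes Q\otimes\mathrm{Ber}(\eta)^{\otimes m}\big)\le J+mh(\eta)=J'.$$
Let $\bar Q$ be the image of $Q\otimes\mathrm{Ber}(\eta)^{\otimes m}$ under the map $(D,\tau)\mapsto\bar D$. Data processing and overlap give
$$\mathrm{KL}\big(\mathbb P_E^{\bar T,\bar D}\,\big\|\,\mathbb P_E^{\bar T}\otimes\bar Q\big)\le J',\qquad \bar Q(\bar D_j=\infty\mid\bar D_{<j})\ge c.\tag{S3}$$

*Step 2: the observed hazards are the best censoring rule.* A *rule* assigns a law on $\mathbb I$ to each history. Two rules $\phi,\kappa$ generate a sequence $y$ as follows. At stage $j$, draw $t\sim\phi(\cdot\mid y_{<j})$ and $s\sim\kappa(\cdot\mid y_{<j})$ independently, and let $y_j$ label the rectangle containing $(t,s)$. The resulting probability mass function is $\phi^T(y)\kappa^D(y)$, where
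$$\phi^T(y)=\prod_j\phi(\mathcal T_{y_j}\mid y_{<j}),\qquad \kappa^D(y)=\prod_j\kappa(\mathcal C_{y_j}\mid y_{<j}).$$

For a rule $\kappa$, set
$$\mathcal K(\kappa)=\mathbb E_E\log\frac{\mathbb P_E(Y\mid\bar T)}{\kappa^D(Y)}.$$
Given $\bar T=t$, take $\phi$ to be the deterministic rule that returns $t_j$ at stage $j$. Then $\phi^T(Y)=1$. Hence $\mathcal K(\kappa)$ is the average divergence of the conditional law of $Y$ from the law generated by $\bar T$ and $\kappa$.

We compare two rules. The first is
$$q(\cdot\mid a)=\bar Q(\bar D_j\in\cdot\mid\bar D_l\in\mathcal C_{a_l},\ l<j),$$
taken to be the point mass at $\infty$ when the conditioning event is null. The law generated by $t$ and $q$ is the law of the rectangle labels of $(t,\bar D)$ when $\bar D\sim\bar Q$. By (S3) and data processing,
$$\mathcal K(q)\le J',\qquad q(\infty\mid a)\ge c.\tag{S4}$$

For the second, let $\lambda_j^E$ and $g_j^E$ be the quantities (1) computed under $\mathbb P_E$. Let $\gamma(\cdot\mid a)$ have discrete hazards $\lambda_j^E((\ell,0)\mid a)$, and let $\phi(\cdot\mid a)$ have hazards $\lambda_j^E((\ell,1)\mid a)$. Multiplying successive conditional probabilities gives
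$$\mathbb P_E(Y=y)=\phi^T(y)\gamma^D(y),\qquad \gamma(\infty\mid a)=g_j^E(a).$$
This factorization holds whatever the dependence between $T$ and $D$. Since $\phi^Tq^D$ is also a probability mass function,
$$\mathcal K(q)-\mathcal K(\gamma)=\mathbb E_E\log\frac{\gamma^D(Y)}{q^D(Y)}=\mathrm{KL}(\phi^T\gamma^D\,\|\,\phi^Tq^D)\ge0.\tag{S5}$$
Thus $\mathcal K(\gamma)\le J'$.

*Step 3: distributing the divergence.* Put $\rho_j=\mathbb P_E(Y_j=*\mid\bar T,Y_{<j})$, which vanishes when $\xi_j=0$. When $\xi_j=1$, the law generated by $\bar T$ and $\kappa$ gives $*$ the conditional probability $\kappa(\infty\mid Y_{<j})$. The chain rule therefore yields
$$\mathcal K(\kappa)\ge\sum_j\mathbb E_E\Big[\xi_j\Big(\sqrt{\rho_j}-\sqrt{\kappa(\infty\mid Y_{<j})}\Big)^2\Big].$$

Write $g=g_j^E(Y_{<j})$ and $G_j=g\vee c$. If $g\ge c$ or $\rho_j\ge c$, then $|\sqrt{\rho_j}-\sqrt{G_j}|\le|\sqrt{\rho_j}-\sqrt g|$. Otherwise $\rho_j<G_j=c\le q(\infty\mid Y_{<j})$, and the same comparison holds with $q(\infty\mid Y_{<j})$ in place of $g$. Using both rules,
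$$\sum_j\mathbb E_E\big[\xi_j(\sqrt{\rho_j}-\sqrt{G_j})^2\big]\le\mathcal K(\gamma)+\mathcal K(q)\le2J'.\tag{S6}$$

Define
$$p_j^E=\mathbb E\big[1\{Y_j=*\}/G_j\big]=\pi\,\mathbb E_E[\xi_j\rho_j/G_j].$$
Since $p_j=\pi\,\mathbb E_E\xi_j$ and $G_j\ge c$, (S1) and (S6) give
$$\mathcal H^2(p^E,p)\le2\pi J'/c.$$
When $\pi=1$ we have $p^E=p^*$, which proves the second assertion.

*Step 4: removing the conditioning.* An observed exceedance certifies that $E$ has occurred. Consequently $g_j(a)=g_j^E(a)$ whenever $a$ contains a $*$. The weights defining $p^*$ and $p^E$ can thus differ only at the first observed exceedance. Call its index $\sigma$. Both weights lie in $[1,1/c]$, so (S1) gives
$$\mathcal H^2(p^*,p^E)\le\frac1c\sum_j\mathbb P(\sigma=j)\le\frac\pi c.$$
The triangle inequality and $(1+\sqrt{2J'})^2\le3(1+J')$ finish the proof. ∎

### S2.2 Proof of Theorem 2

*(i)* We have $\tau_j\le1\{0\le D_j-T_j<1/N,\ D_j<1\}$. Hence $\eta\to0$ as $N\to\infty$ under both laws. For each $N$, the two laws have the same $p^*$. Apply Theorem 1 to each, use the triangle inequality, and let $N\to\infty$.

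*(ii)* We use the following family, here and in Section S2.4. Let $s_0=1/N$ under Assumption 2.1, and $s_0=1/2$ otherwise. Given binary variables $\xi_j,R_j$, set
$$X_l=u_l(1+\xi_j),\qquad C_l=\begin{cases}3u_l,&R_j=1,\\ s_0u_l,&R_j=0,\end{cases}\qquad l\in B_j.\tag{S7}$$
The full observation is equivalent to $(R_j,R_j\xi_j)_{j\le m}$. The event $T_j\le D_j<1$ never occurs, so Assumption 2 and the no-tie condition hold. Outside an event $E$ of probability $\pi$, let all $\xi_j=0$ and all $R_j=1$.

Put $b=p_0/\pi\le1/4$ and $\zeta^2=\min\{1,J/(2cbm)\}$. Given $E$, let the pairs $(\xi_j,R_j)$ be independent, with $R_j\sim\mathrm{Ber}(c)$.

- Under the first law, $\xi_j\sim\mathrm{Ber}(b)$ independently of $R_j$.
- Under the second, $\xi_j$ has success probability $b$ when $R_j=1$, and $b(1+\zeta)$ when $R_j=0$.

The observed laws coincide. Under the second law, bounding KL by the chi-squared divergence gives
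$$I(\xi_j;R_j\mid E)\le c\,\mathrm{KL}\{\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(b+b\zeta)\}\le2cb\zeta^2\le J/m.$$
So both laws satisfy Assumption 1, with $Q$ equal to the law of $D$ given $E$.

Finally, $\widetilde p_j=p_0\{1+(1-c)\zeta\}$, and $\sqrt{1+\zeta/2}-1\ge\zeta/5$ on $[0,1]$. Hence $\mathcal H^2(p,\widetilde p)\ge mp_0\zeta^2/25$, which is the claim. ∎

### S2.3 Proof of Proposition 1

Fix $j$ and a history $a$, and omit them from the notation. If $H=0$, then $\widehat H=0$ almost surely, so assume $H>0$.

Each of the $N$ factors of $\widehat g$ is a binomial proportion, conditionally on its risk count $M$. By (S2), the mean squared error of its square root is at most $2/(M+1)$, including when $M=0$. The count $M$ is binomial with success probability at least $H$, so $\mathbb E(M+1)^{-1}\le1/(nH)$. Telescoping the product gives
$$\mathbb E\big(\sqrt{\widehat g}-\sqrt g\big)^2\le\frac{2N^2}{nH}.\tag{S8}$$

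Furthermore,
$$\Big|\sqrt{\frac{\widehat H}{\widehat g\vee c}}-\sqrt{\frac H{g\vee c}}\Big|\le\frac{|\sqrt{\widehat H}-\sqrt H|}{\sqrt c}+\frac{\sqrt H}{c}\,\big|\sqrt{\widehat g}-\sqrt g\big|.$$
By (S2) and (S8), the expected square of the left side is at most $6N^2/(c^2n)$.

There are at most $(2N+1)^m/(2N)$ pairs $(j,a)$. Applying (S1) with counting measure gives
$$\mathbb E\,\mathcal H^2(\widehat p,p^*)\le\frac{3(2N+1)^{m+1}}{2c^2n}.$$
Combine this with Theorem 1 and $(x+y)^2\le2x^2+2y^2$. ∎

### S2.4 Proof of Theorem 3

Write $\nu=n\pi$.

*Step 1: upper bounds.* The zero estimator has normalized risk at most one. We may therefore assume that $\varepsilon$ is below a constant depending on $N$ or $\Lambda$. Under Assumption 2.1 use the given $N$. Under Assumption 2.2 take $N=\lceil1/\varepsilon\rceil$, which is at most $1+\log\nu$. Set
$$k=\min\Big\{m,\Big\lfloor\frac{\log\nu}{2\log(2N+1)}\Big\rfloor\Big\}.$$
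Since $\log\nu\ge1/\varepsilon$, we have $k\ge1$ for small $\varepsilon$.

Split the blocks into at most $2m/k$ consecutive groups of size at most $k$. Each group satisfies Assumption 1 with the same $E,J,c$. Let $h_N=0$ under 2.1 and $h_N=h(\Lambda/N)$ under 2.2, where $\Lambda/N\le1/2$ for small $\varepsilon$. As $(2N+1)^k\le\sqrt\nu$, Proposition 1 bounds the normalized risk by
$$\frac{12(1+J)}{ck}+\frac{6h_N}c+\frac{6(2N+1)}{c^2k\sqrt\nu}\le K\Big(\frac Jk+h_N\Big).$$
This is at most $K\varepsilon$ under 2.1, and at most $K\varepsilon\log(e/\varepsilon)$ under 2.2.

*Step 2: the lower bound in $m$.* Apply Theorem 2(ii) with $p_0=\pi/4$. The two observed laws agree, so every estimator has risk at least $\mathcal H^2(p,\widetilde p)/4$ under one of them. Thus $\mathcal R\ge\min\{1,J/m\}/800$.

*Step 3: the lower bound in $n\pi$.* We hide the dependence in latent types that are too numerous to recur in the sample. Put
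$$L=\lceil\nu^8\rceil,\qquad \beta=\min\{1,J/(4\log L)\}.$$
Use the family (S7). Given $E$, call an observation *special* with probability $\beta$. Every other observation has all $\xi_j=0$ and all $R_j=1$.

Under $P_0$, a special observation has mutually independent $\xi_j\sim\mathrm{Ber}(1/2)$ and $R_j\sim\mathrm{Ber}(3/4)$.

For an array $x\in\{0,1\}^{L\times m}$, define $P_x$ as follows. A special observation draws a uniform type $v\in\{1,\dots,L\}$ and has $\xi_j=x_{vj}$. Given $v$, the $R_j$ are independent, with success probability $3/5$ if $x_{vj}=1$ and one if $x_{vj}=0$.

Apply Lemma S1 to the variable recording special status and type. Its entropy given $E$ is at most $h(\beta)+\beta\log L\le\log2+J/4\le J$. Hence $P_0$ and every $P_x$ belong to the model.

Now give $x$ independent $\mathrm{Ber}(5/8)$ entries. Conditionally on no type recurring, all pairs $(\xi_j,R_j)$ in the special observations are independent. They show an exceedance, a nonexceedance or a censoring with probabilities $3/8$, $3/8$ and $1/4$. These are also the probabilities under $P_0$. The probability of a recurrence is at most $\nu^2/(2L)\le1/2$. So the observed sample laws under $P_0$ and under the mixture are within total variation distance $1/2$.

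Let $b_0=\sqrt{\pi\beta/2}$ and $b_1=\sqrt{5\pi\beta/8}$, so that $(b_1-b_0)^2\ge\pi\beta/144$. Integrating over the common part of the two sample laws gives, for any estimator and any $j$,
$$\mathbb E_0\big(\sqrt{\widetilde p_j}-b_0\big)^2+\mathbb E_{\rm mix}\big(\sqrt{\widetilde p_j}-b_1\big)^2\ge\frac{\pi\beta}{576}.$$
Under $P_0$, $\sqrt{p_j}=b_0$. Under $P_x$, $p_j=\pi\beta L^{-1}\sum_vx_{vj}$, so (S2) gives $\mathbb E_{\rm mix}(\sqrt{p_j}-b_1)^2\le\pi\beta/L$. Averaging over $j$,
$$3\mathcal R+\frac{2\beta}L\ge\frac\beta{576}.$$
Since $L\ge3^8$ and $\log L\le9\log\nu$, it follows that $\mathcal R$ is at least an absolute multiple of $\min\{1,J/\log\nu\}$. Together with Step 2, this proves the theorem. ∎

### S2.5 Proof of Theorem 4

If $\varepsilon$ is bounded below, $\widehat G=0$ suffices. Otherwise use the grid and groups of Section S2.4, forming all histories within groups. For observation $i$, put
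$$\widehat S_i=\frac1m\sum_j\frac{1\{Y_{ij}=*\}}{\widehat g_j(Y_{i,<j})\vee c},\qquad \widehat G(x)=\frac1n\sum_i1\{\widehat S_i>x\}.$$
Let $S_i^*$ be the same sum with $g_j$ in place of $\widehat g_j$.

Within one group, in the notation of Section S2.1,
$$\sum_j\Big(\frac{1\{Y_j=*\}}{G_j}-\xi_j\Big)=\sum_j\frac{1\{Y_j=*\}-\rho_j}{G_j}+\sum_j\xi_j\frac{\rho_j-G_j}{G_j}.$$
Under $\mathbb P_E$, the first sum on the right is a martingale, with mean absolute value at most $\sqrt k/c$. By (S6) and Cauchy–Schwarz, the second has mean absolute value at most $\{8k(J+kh_N)\}^{1/2}/c$.

Replacing $g_j^E$ by $g_j$ changes only the first observed exceedance, by at most $1/c$. Both $S_i^*$ and $S_i$ vanish outside $E$. Summing over groups,
$$\mathbb E|S_i^*-S_i|\le K\pi\sqrt{J/k+h_N}\le K\pi\sqrt{\varepsilon_*}.$$

For one block, the average absolute change caused by estimating its weights is at most
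$$\sum_a\Big\{\frac{|\widehat H_j(a)-H_j(a)|}{c}+\frac{2H_j(a)}{c^2}\Big|\sqrt{\widehat g_j(a)}-\sqrt{g_j(a)}\Big|\Big\}.$$
By (S8), its expectation is at most $4Nc^{-2}\sum_a\{H_j(a)/n\}^{1/2}$. There are at most $\sqrt\nu$ histories, and $\sum_aH_j(a)\le\pi$. The expectation is therefore at most $4Nc^{-2}\pi\nu^{-1/4}\le K\pi\sqrt\varepsilon$, where we used $\varepsilon\ge1/\log\nu$.

The $L^1$ distance between $\widehat G$ and the empirical survival function of the $S_i$ is at most $n^{-1}\sum_i|\widehat S_i-S_i|$. That empirical function has expected $L^1$ error at most $\sqrt{\pi/n}=\pi/\sqrt\nu$. Adding the three bounds proves the theorem. ∎

### S2.6 Proof of Theorem 5

We use a progressive mixture, as in Yang and Barron (1999).

*Step 1: the estimator.* Order the pairs $(i,j)$ lexicographically. Call a pair *active* if $Y_{i,<j}$ contains a $*$. Each $Q\in\mathcal F$ defines a rule $q_Q$ as in Section S2.1, with $\eta=0$.

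At an active pair, let $\widehat q_{ij}$ be the mixture of the laws $q_Q(\cdot\mid Y_{i,<j})$. The weight of $Q$ is proportional to the product of $q_Q(\mathcal C_{Y_{i'j'}}\mid Y_{i',<j'})$ over earlier active pairs. Under the assumptions, these products are almost surely not all zero. Put $G_{ij}=\widehat q_{ij}(\infty)\ge c$ and
$$\check p_j=\frac1n\sum_{i:\,(i,j)\text{ active}}\frac{1\{Y_{ij}=*\}}{G_{ij}}.$$

For the analysis, fix $Q$ satisfying Assumption 1 and set $\widehat q_{ij}=q_Q(\cdot\mid Y_{i,<j})$ at inactive pairs. Let $p_j^\circ$ be the last display summed over all $i$. Only first exceedances are added, so
$$\mathbb E\,\mathcal H^2(\check p,p^\circ)\le\mathbb E\sum_j|\check p_j-p_j^\circ|\le\pi/c.$$

*Step 2: the divergence.* The mixture probabilities telescope, which gives
$$\sum_{(i,j)\text{ active}}\log\frac{q_Q(\mathcal C_{Y_{ij}}\mid Y_{i,<j})}{\widehat q_{ij}(\mathcal C_{Y_{ij}})}\le\log|\mathcal F|.$$
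Condition on all the vectors $\bar T_i$ and on which observations lie in $E$. Every active pair belongs to such an observation. Add the last display to (S4), summed over those observations, and apply the chain rule as in Section S2.1. This yields
$$\mathbb E\sum_{i,j}\xi_{ij}\big(\sqrt{\rho_{ij}}-\sqrt{G_{ij}}\big)^2\le n\pi J+\log|\mathcal F|.$$

*Step 3: sampling error.* Put $\bar p_j=n^{-1}\sum_i\xi_{ij}\rho_{ij}/G_{ij}$. Compare it with $n^{-1}\sum_i\xi_{ij}$ by (S1), and compare the latter with $p_j$ by (S2). Then
$$\mathbb E\,\mathcal H^2(\bar p,p)\le\frac2c\Big(\pi J+\frac{\log|\mathcal F|}n\Big)+\frac{2m}n.$$
The difference $p_j^\circ-\bar p_j$ is a martingale sum, with second moment at most $p_j/(c^2n)$.

For $x,y\ge0$ and $p>0$,
$$|\sqrt x-\sqrt p|\le2|\sqrt y-\sqrt p|+2|x-y|/\sqrt p.$$
If $y\ge p/4$, this follows by rationalizing $\sqrt x-\sqrt y$. Otherwise use $|\sqrt x-\sqrt y|\le\sqrt p/2+|x-y|/(2\sqrt p)$.

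Apply this with $(x,y,p)=(p_j^\circ,\bar p_j,p_j)$, square, and sum over $j$. Blocks with $p_j=0$ contribute nothing. Step 1 completes the proof. ∎

## S3. Proofs of the corollaries

*Proof of Corollary 1.* Take two laws in the class with the same observed law. Fix $r$ and thresholds $(u_1,\dots,u_r)$, and use $m$ consecutive blocks of length $r$ with these thresholds.

Under both laws, Assumption 1 holds with $\pi=1$, $J=o(m)$ and a common $c>0$ not depending on $m$. Finite mutual information implies absolute continuity with respect to the product of the marginal laws. Since $T_j$ is continuous, ties have probability zero.

Stationarity and Theorem 2(i) give $m(\sqrt{p_1}-\sqrt{\widetilde p_1})^2=o(m)$. Hence all finite-dimensional survival functions of $X$ agree.

For the converse, use independent pairs $(\xi_t,R_t)$ from Section S2.2, with $\pi=1$, $b=1/4$, $c=1/2$ and $\zeta$ small. Let $X_t$ be uniform on $(3/4,1)$ if $\xi_t=0$ and on $(1,2)$ if $\xi_t=1$. Let $C_t=1/2$ if $R_t=0$, and let $C_t-3$ be standard exponential otherwise. The two models satisfy the first two conditions and have the same observed law. Their laws of $X$ differ, and their mutual information is at most $\zeta^2d/4$. ∎

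*Proof of Corollary 2.* Put $M=mN$. For a probability vector $r$ on the $N$ grid points, define
$$r'_\ell=\frac{\lceil Mr_\ell\rceil}{\sum_s\lceil Mr_s\rceil}.$$
Then $r'_\ell\ge r_\ell/(1+1/m)$. Hence $\mathrm{KL}(r\|r')\le1/m$, and overlap $c$ becomes overlap at least $c/2$. There are at most $(M+1)^N$ rounded vectors.

Let $\mathcal F$ consist of all uniform mixtures of $L$ product laws whose factors are rounded vectors with overlap $c/2$. Then $\log|\mathcal F|\le LmN\log(mN+1)$. By Lemma S1, Assumption 1 holds for some member of $\mathcal F$, with $J=1+\log L$ and $c/2$ in place of $c$. Apply Theorem 5. ∎
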